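\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{{\rm H}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\cN}{\mathcal{N}}

\title{A count of the spurious eigenvalues of contour integral-based eigensolvers with a Gaussian input matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imakura, Du and Sakurai mapped the contour integral-based eigensolvers as projection methods on a block Krylov subspace with block size $L$ and $M$ moments.
We ask how many of the $LM$ computed values can fall in a region that contains only $m$ eigenvalues.
We assume a complex Gaussian input matrix, a quadrature rule admitted by the map, a regular reduced pencil, exact arithmetic and no low-rank truncation.
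In a compact subregion, the expected number of computed values exceeds $m$ by at most $O(L\log n)$ for the Rayleigh--Ritz-type methods, where $n$ is the matrix size.
For the block SS--Hankel method with an independent left input matrix, the excess is $O(L\log(2LM))$.
If the underlying matrix is normal, it is $O(L)$, whatever $M$ and $n$ are.
The constants depend on the subregion and, logarithmically, on the resolvent norm.
One family of normal matrices attains both the order $L$ and the order $L\log n$ on the same subspace.
\end{abstract}

\section{Introduction}
We are concerned with the eigenvalues of
\begin{equation}
 A x=\lambda B x,\qquad A,B\in\C^{n\times n},
 \label{eq:gep}
\end{equation}
that lie in a bounded Jordan domain $\Omega$.
The pencil is regular and has no eigenvalue on the boundary $\Gamma$ of $\Omega$.
The number of eigenvalues in $\Omega$, with algebraic multiplicity, is $m$.

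The contour integral approach of Sakurai and Sugiura \cite{SS} has led to the block SS--Hankel \cite{ISN}, block SS--RR \cite{IS} and block SS--Arnoldi \cite{IDS14} methods.
FEAST \cite{Polizzi} and the Beyn method \cite{Beyn} are close relatives.
Imakura, Du and Sakurai \cite{IDS} showed that all of them project onto a block Krylov subspace of one matrix $C$, and added the block SS--Beyn method.
In their map, the block SS--Hankel method is of Petrov--Galerkin type and the others are of Rayleigh--Ritz type.

The error bounds of \cite{IDS} start from a true eigenpair and show that it nearly solves the projected problem.
They are alike for both types of projection.
However, the projected problem has $LM$ eigenvalues, usually many more than $m$, and these bounds do not say where the surplus goes.
How many spurious values enter $\Omega$, and does the answer depend on the position of a method in the map?

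For a Hermitian matrix, an interval with $m$ eigenvalues contains at most $m+L$ block Lanczos Ritz values; this follows from Lehmann's bounds \cite[Chapter~10]{Parlett}.
Jia and Liu \cite{JL} study how to remove spurious values in the Hermitian case.
Without symmetry, Arnoldi's method can produce any Ritz values for a suitable matrix and starting vector \cite{DM}.
For normal matrices and $L=1$, a lemma of Widom \cite{Widom} bounds the number of Ritz values away from a fixed compact set that contains the spectrum and has a connected complement.
It does not cover regions that contain eigenvalues or are enclosed by the spectrum.
Ritz values from random subspaces are among the open topics in \cite[Section~3.3]{Simons}, and Shao \cite{Shao} uses a random test space to make a wanted Ritz pair converge.
Hankel pencils and Pad\'e approximants of pure noise are studied in \cite{Barone,DV}.
We know of no earlier counterpart of the bound $m+L$ for general non-Hermitian problems.

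In this paper, we prove such bounds for a complex Gaussian input matrix $V$.
The assumptions are those of Section~\ref{sec:methods}; in particular, the arithmetic is exact and there is no low-rank truncation.
If $\cN$ is the number of computed values in a fixed compact subset of $\Omega$, then
\begin{equation*}
 \E\,\cN\le m+
 \begin{cases}
 O(L\log n) & \text{for the Rayleigh--Ritz-type methods},\\
 O(L\log(2LM)) & \text{for the block SS--Hankel method},\\
 O(L) & \text{for the block SS--Hankel method with normal } C.
 \end{cases}
\end{equation*}
In the last two cases, the left input matrix must be independent of $V$.
The constants depend only on the position of the subset in $\Omega$ and on a logarithmic average of resolvent norms.
The first two bounds allow Jordan blocks and infinite eigenvalues.
The first and third are of the best possible order.
In fact, there are normal matrices for which the Rayleigh--Ritz-type methods put all $LM$ values in an eigenvalue-free disk with probability at least $1/2$, while the block SS--Hankel method puts only $O(L)$ there on average.

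The main step is the third bound.
A ratio of three determinants satisfies an equation of Toda type \cite{HIK}, which expresses it through its own logarithmic derivatives.
As in Nevanlinna theory \cite{Hayman}, its size is then bounded by the logarithm of its size, and hence by a constant.

Section~\ref{sec:methods} writes the methods in a common form, and Section~\ref{sec:prep} develops the estimates.
The bounds are proved in Section~\ref{sec:bounds} and their sharpness in Section~\ref{sec:example}.
Section~\ref{sec:concl} lists what remains open.

We use the following notation.
A Gaussian matrix has independent standard circular complex normal entries.
The letter $c$ denotes positive absolute constants, which may change from line to line.
We write $\|\cdot\|$ for the 2-norm, $\log^+x=\max(\log x,0)$, and $C-z$ for $C-zI$.
We use freely that $\log|P|$ is integrable for a nonzero polynomial $P$ in Gaussian variables and their conjugates.

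\section{Contour integral-based eigensolvers}
\label{sec:methods}
\subsection{Theoretical preparation}
For $V\in\C^{n\times L}$ and a quadrature rule $(z_j,\omega_j)$ whose nodes are not eigenvalues, the methods compute
\begin{equation*}
 \widehat S_k=\sum_{j=1}^N\omega_jz_j^k(z_jB-A)^{-1}BV,\qquad
 \widehat S=[\widehat S_0,\dots,\widehat S_{M-1}].
\end{equation*}
Let $Q$ be the right transformation to the Weierstrass form of the pencil, and let $J$ be the Jordan matrix of its finite eigenvalues.
Let $\eta$ be the size of the largest Jordan block at infinity, with $\eta=1$ if there is none.
Fix $\xi\notin\overline\Omega$ and set
\begin{equation*}
 C=Q(J\oplus\xi I)Q^{-1},\qquad
 F=Q\Big(\sum_{j=1}^N\omega_j(z_jI-J)^{-1}\oplus O\Big)Q^{-1}.
\end{equation*}
Then $CF=FC$, $AF=BCF$, and $C$ has exactly $m$ eigenvalues in $\Omega$.
If $B$ is nonsingular, $C=B^{-1}A$.

\begin{theorem}[{\cite[Theorem~8]{IDS}}]
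\label{thm:ids}
If $\sum_j\omega_jz_j^k=0$ for $0\le k\le N-2$, then $\widehat S_k=C^kFV$ for $0\le k\le N-\eta$.
\end{theorem}

In \cite{IDS}, $\xi=0$; the value of $\xi$ does not affect $C^kF$.
We assume this condition on the weights, together with $2M-1\le N-\eta$.
The iteration technique of \cite[Section~5]{IDS} replaces $F$ by $F^\ell$, and all our bounds apply to it unchanged.

\subsection{Characteristic polynomials of the reduced problems}
Put $K(Y)=[Y,CY,\dots,C^{M-1}Y]$, so that $\widehat S=FK(V)$.
By \cite[Section~4]{IDS}, the values computed without low-rank truncation are the zeros of
\begin{equation}
 \chi(z)=\det\big(W(C-z)K(V)\big),\qquad W\in\C^{LM\times n}.
 \label{eq:chi}
\end{equation}
The block SS--Hankel method has $W=\widetilde S^\HH F$, where
$\widetilde S=[\widetilde V,C^\HH\widetilde V,\dots,(C^\HH)^{M-1}\widetilde V]$ and $\widetilde V$ is the left input matrix.
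The block SS--RR method and FEAST have $W=\widehat S^\HH BF$.
The block SS--Arnoldi, block SS--Beyn and Beyn methods have $W=\widehat S^\HH F$.
For FEAST and the Beyn method, $M=1$.

From now on $V$ is Gaussian.
We regard $\widetilde V$ as fixed; if it is random and independent of $V$, we condition on it.
Every method then belongs to one of two classes:
\begin{itemize}
\item[(a)] $W$ does not depend on $V$ (block SS--Hankel);
\item[(b)] $W=K(V)^\HH Z$ for a fixed $Z\in\C^{n\times n}$ (all the others).
\end{itemize}
We assume that $\chi\not\equiv0$ for some $V$, and hence almost surely.
This implies $LM\le n$.
The number of zeros of $\chi$ in a set $\mathcal D$, with multiplicity, is denoted by $\cN(\mathcal D)$.

\section{Theoretical preliminaries for counting}
\label{sec:prep}
\subsection{A ratio of determinants}
\begin{definition}
Let $\tau(Y)=\det(WK(Y))$, where $W$ is held fixed as $Y$ varies.
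For $z,w$ outside the spectrum of $C$, define $R_z=(C-z)^{-1}$, $G=G_{z,w}=(C-z)R_w$ and
\begin{equation*}
 \Delta_{z,w}(Y)=\frac{\tau(GY)\,\tau(G^{-1}Y)}{\tau(Y)^2},\qquad
 \kappa(z,w)=(1+|z-w|\|R_z\|)(1+|z-w|\|R_w\|).
\end{equation*}
\end{definition}
Since $G=I+(w-z)R_w$ and $G^{-1}=G_{w,z}$, we have $\|G\|\|G^{-1}\|\le\kappa$.
A nonsingular matrix $D$ that commutes with $C$ can be absorbed into $W$, because $K(DY)=DK(Y)$.
This preserves the classes (a) and (b).

We also use the following reduction to one column.
Fix $W$ and the columns $y_2,\dots,y_L$ of $Y$, and suppose that $\tau$ is not identically zero in $y_1$.
Eliminating the $(L-1)M$ fixed columns of $WK(Y)$ gives
\begin{equation}
 \tau(Y)={\rm const}\cdot\det(W_1K(y_1)),\qquad W_1\in\C^{M\times n}.
 \label{eq:one}
\end{equation}
For a function $f$ on $\C^n$, write $\partial_Xf(y)=\frac{\dd}{\dd s}f(e^{sX}y)|_{s=0}$.

\begin{proposition}
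\label{prop:alg}
Let $z\ne w$ and $\tau(Y)\neq0$.
\begin{itemize}
\item[(i)] For $\mathcal I\subset\{1,\dots,L\}$, let $Y^{\mathcal I}$ arise from $Y$ by multiplying the columns in $\mathcal I$ by $G$.
There is a matrix $\Psi\in\C^{L\times L}$ whose principal submatrices satisfy
$|\det\Psi_{\mathcal I}|=|\tau(Y^{\mathcal I})/\tau(Y)|$ for all $\mathcal I$.
It is unchanged if $W$ is multiplied on the left by a nonsingular matrix.
It becomes $U^\HH\Psi U$ if $Y$ is replaced by $YU$ with $U$ unitary.
\item[(ii)] If $L=1$, then, as identities between rational functions,
\begin{gather}
 \Delta_{z,w}=1-\partial_G\partial_{G^{-1}}\log\tau=1+(z-w)^2\partial_{R_z}\partial_{R_w}\log\tau,
 \label{eq:toda}\\
 2(1-\Delta_{z,w})=(z-w)^2\big(\partial_z\partial_w+\partial_{R_z}\partial_{R_w}\big)\log\Delta_{z,w}.
 \label{eq:closed}
\end{gather}
Here $\partial_z$ and $\partial_w$ act on the parameters, with the vector argument fixed.
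\end{itemize}
\end{proposition}
Identity \eqref{eq:toda} is the classical Casorati determinant solution of the two-dimensional Toda lattice \cite{HIK}.
We include the short proof.
\begin{proof}
The polynomials $(\lambda-z)^j(\lambda-w)^{M-1-j}$, $0\le j<M$, are a basis of the polynomials of degree less than $M$.
Hence $\tau(Y)$ is a fixed nonzero multiple of $\det H$, where
\begin{equation*}
 H=[H_0,\dots,H_{M-1}],\qquad H_j=W(C-w)^{M-1}G^jY.
\end{equation*}
Write $H_M=\sum_{j<M}H_j\Psi_j$ and take $\Psi=\Psi_0$.
Up to a permutation, passing to $Y^{\mathcal I}$ replaces the columns of $H_0$ indexed by $\mathcal I$ with those of $H_M$.
Cramer's rule gives the formula for the minors, and uniqueness of the $\Psi_j$ gives the transformation rules.

Now let $L=1$ and $T_\pm=H^{-1}[H_{\pm1},\dots,H_{M-1\pm1}]$.
Then $\Delta_{z,w}=\det(T_+T_-)$ and $\partial_G\partial_{G^{-1}}\log\tau={\rm tr}(I-T_+T_-)$.
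The matrix $T_+T_-$ fixes every coordinate vector except possibly the first, so $T_+T_--I$ has rank at most one.
This proves the first equality in \eqref{eq:toda}.
The second follows because $\partial_I\log\tau=M$ is constant.

Finally, put $b=\partial_{R_z}\partial_{R_w}\log\tau$.
We have $G_{z+s,w+t}=G(I-sR_z)(I-tR_w)^{-1}$, and all these matrices commute.
Therefore
\begin{align*}
 \partial_z\partial_w\log\Delta_{z,w}(y)&=-b(Gy)-b(G^{-1}y),\\
 \partial_{R_z}\partial_{R_w}\log\Delta_{z,w}(y)&=b(Gy)+b(G^{-1}y)-2b(y).
\end{align*}
Adding these and using \eqref{eq:toda} gives \eqref{eq:closed}.
\end{proof}

The ratio $\Delta_{z,w}$ controls the number of computed values.
Let $\varphi$ map the unit disk conformally onto $\Omega$, fix $0<r<1$, and put $\Omega_r=\varphi(\{|\zeta|\le r\})$.
Let $\sigma_w$ be the harmonic measure of $\Omega$ at $w$.
With $w_t=\varphi(re^{\ii t})$, define
\begin{equation}
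 \langle f\rangle=\frac1{2\pi}\int_0^{2\pi}\!\!\int_\Gamma f(z,w_t)\,\dd\sigma_{w_t}(z)\,\dd t,\qquad
 \gamma=1+\langle\log\kappa\rangle.
 \label{eq:gamma}
\end{equation}
The number $\gamma$ is finite, since eigenvalues on $\partial\Omega_r$ cause only logarithmic singularities.

\begin{proposition}
\label{prop:jensen}
In both classes,
\begin{equation*}
 \big(\E\,\cN(\Omega_r)-m\big)\log(1/r)\le\big\langle\E\log|\Delta_{z,w}((C-w)V)|\big\rangle .
\end{equation*}
\end{proposition}
\begin{proof}
Fix $V$ with $\chi\not\equiv0$, and let $w\in\Omega$ be neither an eigenvalue of $C$ nor a zero of $\chi$.
By the Schur complement formula,
\begin{equation*}
 p(z)=\det(C-z)\det\big(W(C-w)^2R_zK(V)\big)
\end{equation*}
is, up to sign, the determinant of a bordering of $C-z$, and so is a polynomial.
Moreover,
\begin{equation}
 \Delta_{z,w}((C-w)V)=\frac{\chi(z)\,p(z)}{\chi(w)^2\det(C-z)},
 \label{eq:ratio}
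\end{equation}
and this equals $1$ at $z=w$.

Let $g$ be the Green function of $\Omega$, extended by zero.
Then $g(a,w)=\int\log|z-a|\,\dd\sigma_w(z)-\log|w-a|$; see \cite[Chapter~4]{Ransford}.
Factor \eqref{eq:ratio} and discard the nonnegative contributions of the zeros of $p$.
For the zeros $\theta_j$ of $\chi$ and the eigenvalues $\lambda_i$ of $C$, this gives
\begin{equation*}
 \sum_jg(\theta_j,w)-\sum_ig(\lambda_i,w)\le\int_\Gamma\log|\Delta_{z,w}((C-w)V)|\,\dd\sigma_w(z).
\end{equation*}
For $a\in\Omega$, the mean of $g(a,w_t)$ over $t$ is $-\log\max(r,|\varphi^{-1}(a)|)$.
It lies in $[0,\log(1/r)]$ and equals $\log(1/r)$ on $\Omega_r$.
We average over $t$ and then over $V$.

To exchange these averages, it suffices that the function $\log^+|\Delta_{z,w}((C-w)V)|$ be jointly integrable.
Let $\alpha(V)$ be the highest coefficient of $\chi$ that is not identically zero in $V$.
Factoring $\chi$ shows that the mean of $\log|\chi(w_t)|$ is at least $\log|\alpha(V)|$ minus a constant independent of $V$.
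The integrability now follows from \eqref{eq:ratio}.
\end{proof}

\subsection{Estimates for general matrices}
The next proposition compares a determinant with a random principal minor.
Its proof is a decoupling argument.

\begin{proposition}
\label{prop:minor}
Let $\Psi\in\C^{L\times L}$ be nonsingular, and let $U$ consist of $k$ columns of a Haar unitary matrix. Then
\begin{equation*}
 \frac kL\log|\det\Psi|\le\E\log|\det U^\HH\Psi U|+\frac12\log\binom Lk+3k .
\end{equation*}
\end{proposition}
\begin{proof}
Let $x,x'$ be independent Gaussian vectors and $P\ne O$ a square matrix.
The real or the imaginary part of $x^\HH Px$ has standard deviation $s\ge\|P\|_{\rm F}/\sqrt2$.
It is a linear combination of independent exponential variables, so its density is log-concave.
Such a density is at most $1/s$ \cite[Lemma~5.5]{LV}.
Hence
\begin{equation}
 \E\log|x^\HH Px|\ge\log(s/2)-1\ge\log\|P\|_{\rm F}-\tfrac52\ge\E\log|x'^\HH Px|-\tfrac52 .
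 \label{eq:dec}
\end{equation}
Let $X,X'$ be independent Gaussian $L\times k$ matrices.
The function $\det(X'^\HH\Psi X)$ is linear in each column of $X$ and conjugate-linear in each column of $X'$.
Applying \eqref{eq:dec} to one pair of columns at a time, we obtain
\begin{equation*}
 \E\log|\det X^\HH\Psi X|\ge\E\log|\det X'^\HH\Psi X|-\tfrac52k .
\end{equation*}
Write $X=UT$ by the QR decomposition, and let $X_0$ be a Gaussian $k\times k$ matrix.
Conditioning on $X$ in the right-hand side turns this inequality into
\begin{equation*}
 \E\log|\det U^\HH\Psi U|\ge\tfrac12\E\log\det(U^\HH\Psi^\HH\Psi U)+\E\log|\det X_0|-\E\log|\det T|-\tfrac52k .
\end{equation*}
For positive definite $P$, concavity gives $\log\det(U^\HH PU)\ge{\rm tr}(U^\HH(\log P)U)$.
So the first term on the right is at least $(k/L)\log|\det\Psi|$.
Next, $|\det X_0|^2$ is a product of independent gamma variables of shapes $1,\dots,k$, whence $2\E\log|\det X_0|\ge\log k!-k$.
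Finally, $2\E\log|\det T|\le\log\E\det(X^\HH X)=\log(k!\binom Lk)$.
These three estimates prove the claim.
\end{proof}

\begin{proposition}
\label{prop:general}
Suppose that $\tau(V)$ is not identically zero. Then
\begin{equation*}
 \E\log|\Delta_{z,w}(V)|\le cL(1+\log\kappa+\Lambda),
\end{equation*}
where $\Lambda=\log(LM)$ in class (a) and $\Lambda=\log n$ in class (b).
For $L=1$, the same bound holds with $\log^+$ in place of $\log$.
\end{proposition}
\begin{proof}
Let $\Delta^{(1)}$ be the ratio in which $G^{\pm1}$ multiplies only the first column $v$ of $V$.
Condition on the other columns.
Then $P=\tau(V)$ is a polynomial of degree at most $2M$ in $(v,\bar v)$, homogeneous of degree $M$ in $v$.
Since $W$ depends at most on $\bar v$, derivatives with $W$ held fixed are Wirtinger derivatives.
By \eqref{eq:one}, \eqref{eq:toda} and Euler's identity,
\begin{equation}
 \Delta^{(1)}=1-M-(Gv)^{\rm T}(\nabla^2\log P)\,G^{-1}v,
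 \label{eq:hess}
\end{equation}
where $\nabla^2$ is the Hessian in the variables $v_i$.

The polynomial $P$ depends only on the orthogonal projection $\Pi v$ onto a subspace of some dimension $p$.
In class (a) we can take $p\le M^2$, because $W_1K(v)$ has $M^2$ entries.
In class (b) we take $p=n$.
Consider a real unit direction with Gaussian coordinate $t$, and fix the orthogonal coordinates.
If $t_j$ are the at most $2M$ zeros of $P$ as a polynomial in $t$, then
\begin{equation*}
 |\partial_t^2\log P|^{1/4}\le\sum_j|t-t_j|^{-1/2}.
\end{equation*}
The right-hand side has mean at most $cM$.
Polarization gives $\E\|\nabla^2\log P\|^{1/4}\le cMp^2$.
Also, $\E\|\Pi G^{\pm1}v\|^2\le p\|G^{\pm1}\|^2$.
Thus \eqref{eq:hess} and Jensen's inequality yield
\begin{equation}
 \E\log^+|\Delta^{(1)}|\le\log\kappa+c\log(2Mp).
 \label{eq:crude}
\end{equation}
This settles $L=1$.

For general $L$, we may assume that $\Delta_{z,w}(V)$ is not identically zero.
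Let $\Psi$ and $\Psi'$ be the matrices of Proposition~\ref{prop:alg} for $G$ and $G^{-1}$.
Then $|\Delta_{z,w}(V)|=|\det\Psi\det\Psi'|$ and $|\Delta^{(1)}|=|\Psi_{11}\Psi'_{11}|$.
Replacing $V$ by $VU$ with $U$ unitary preserves its law, and in class (b) multiplies $W$ on the left by $I_M\otimes U^\HH$.
So the laws of $\Psi$ and $\Psi'$ are invariant under unitary conjugation.
Proposition~\ref{prop:minor} with $k=1$ gives
\begin{equation*}
 \E\log|\Delta_{z,w}(V)|\le L\big(\E\log|\Delta^{(1)}|+\log L+6\big).
\end{equation*}
The result follows from \eqref{eq:crude} and $LM\le n$.
\end{proof}

\subsection{Estimates for normal matrices}
We now remove $\Lambda$ in class (a) when $C$ is normal.
Two standard facts are needed.
The first is the convexity that underlies the Ronkin function \cite{PR}.
The second is a form of the lemma on the logarithmic derivative \cite{Hayman}.

\begin{proposition}
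\label{prop:convex}
Let $P$ be a nonzero polynomial on $\C^p$ and $x$ a Gaussian vector.
Then $h\mapsto\E\log|P(e^{h_1}x_1,\dots,e^{h_p}x_p)|$ is convex on $\mathbb R^p$.
\end{proposition}
\begin{proof}
For $h\in\C^p$, this is a continuous average of plurisubharmonic functions.
It does not depend on ${\rm Im}\,h$, so it is convex in ${\rm Re}\,h$.
\end{proof}

\begin{proposition}
\label{prop:nev}
Let $f\not\equiv0$ be meromorphic near the disk $|s|\le2$, with $\nu$ zeros and poles in that disk.
Let $a$ be the mean of $\big|\log|f|\big|$ over $|s|=2$.
Then the means of $|(\log f)''|^{1/4}$ over the unit circle and over the segment $[-\ii,\ii]$ are at most $c(1+a+\nu)$.
\end{proposition}
\begin{proof}
Let $s_j$ be the zeros and poles.
Differentiating the Poisson--Jensen formula twice gives, for $|s|\le1$,
\begin{equation*}
 |(\log f)''(s)|\le ca+\sum_j\big(|s-s_j|^{-2}+1\big).
\end{equation*}
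The fourth root is subadditive, and $|s-s_j|^{-1/2}$ has a uniformly bounded mean on both curves.
\end{proof}

\begin{proposition}
\label{prop:key}
Let $C$ be normal, $L=1$, $W$ fixed and $\tau\not\equiv0$. For a Gaussian vector $v$,
\begin{equation*}
 \E\log^+|\Delta_{z,w}(v)|\le c\,(1+\log\kappa(z,w)).
\end{equation*}
\end{proposition}
\begin{proof}
We may take $C$ diagonal.
Let $d_z=1/\|R_z\|$ be the distance from $z$ to the spectrum, and put $k=k(z,w)=1+\log\kappa(z,w)$.
Define
\begin{equation*}
 \Theta=\sup_{z,w,D}\frac{\E\log^+|\Delta_{z,w}(Dv)|}{k(z,w)},
\end{equation*}
where $D$ ranges over nonsingular diagonal matrices.
By Proposition~\ref{prop:general}, $\Theta$ is finite.
We shall prove that $\Theta\le c+4\log(1+\Theta)$, which bounds $\Theta$ by an absolute constant.

For real diagonal $h$, set
\begin{equation*}
 \Phi(h)=\E\log|\tau(e^hv)|,\qquad
 q(h)=\sup_{h_0}\big[\Phi(h_0+h)+\Phi(h_0-h)-2\Phi(h_0)\big].
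\end{equation*}
By Proposition~\ref{prop:convex}, $\Phi$ is convex.
Thus $q$ is even and convex, with $q(0)=0$.
Also, $q(jh)\le j^2q(h)$ for positive integers $j$, because a second difference with step $jh$ is a sum of $j^2$ second differences with step $h$.
Diagonal phase factors do not change the law of $v$.
Hence $\E\log|\Delta_{z,w}(Dv)|$ is the second difference of $\Phi$ at $\log|D|$ with step $\log|G|$, where moduli are taken entrywise.
Consequently,
\begin{equation}
 \E\log|\Delta_{z,w}(Dv)|\ge0,\qquad
 \E\big|\log|\Delta_{z,w}(Dv)|\big|\le2\Theta k,\qquad
 q(\log|G|)\le\Theta k .
 \label{eq:basic}
\end{equation}

\emph{Step 1: second differences in the directions of resolvents.}
For $z_t=w+\frac12d_we^{\ii t}$, we have $\kappa(z_t,w)\le3$ and $G_{z_t,w}=I-\frac12d_we^{\ii t}R_w$.
Expanding the logarithm gives
\begin{equation*}
 \frac1{2\pi}\int_0^{2\pi}\log|G_{z_t,w}|\cos(t-t_0)\,\dd t=-\frac14{\rm Re}(e^{\ii t_0}d_wR_w).
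\end{equation*}
By \eqref{eq:basic} and convexity, $q$ is at most $3\Theta$ at this matrix.
For arbitrary $z,w$, consider
\begin{equation}
 X={\rm Re}(\alpha\,d_zR_z+\alpha'd_wR_w),\qquad|\alpha|=|\alpha'|=1 .
 \label{eq:X}
\end{equation}
Then $X/8$ is the average of two matrices of the preceding kind.
So $q(X/8)\le3\Theta$ and $q(4X)\le c\Theta$.

\emph{Step 2: derivatives in the vector argument.}
For $X$ as in \eqref{eq:X}, let $f(s)=\Delta_{z,w}(e^{sX}Dv)$.
Its numerator and denominator consist of four entire factors $\tau(e^{sX}D'v)$ with $D'$ diagonal.
Put $h_0=\log|D'|$.
By Jensen's formula, the expected number of zeros of such a factor in $|s|\le2$ is at most
\begin{equation*}
 \frac1{\log2}\Big(\frac1{2\pi}\int_0^{2\pi}\Phi(h_0+4X\cos t)\,\dd t-\Phi(h_0)\Big)\le\frac{q(4X)}{2\log2}.
\end{equation*}
In the notation of Proposition~\ref{prop:nev}, we therefore have $\E\nu\le c\Theta$, and $\E a\le2\Theta k$ by \eqref{eq:basic}.
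For real $t$, the matrix $e^{\ii tX}$ is diagonal and unitary.
So $(\log f)''(\ii t)$ has the same law as $(\log f)''(0)=\partial_X^2\log\Delta_{z,w}(Dv)$.
Proposition~\ref{prop:nev} on the segment gives
\begin{equation*}
 \E|\partial_X^2\log\Delta_{z,w}(Dv)|^{1/4}\le c(1+\Theta k).
\end{equation*}
Split $d_zR_z$ and $d_wR_w$ into real and imaginary parts and polarize.
This expresses $d_zd_w\partial_{R_z}\partial_{R_w}$ through eight operators $\partial_X^2$ with $X$ as in \eqref{eq:X}.
Hence, for all $z,w,D$,
\begin{equation}
 \E\big|d_zd_w\,\partial_{R_z}\partial_{R_w}\log\Delta_{z,w}(Dv)\big|^{1/4}\le c(1+\Theta k).
 \label{eq:vec}
\end{equation}

\emph{Step 3: derivatives in the parameters.}
Fix $z,w,D$. For complex $s,t$ with $|s|,|t|\le4$, put
\begin{equation*}
 z'=z+\frac{(s+t)d_z}{16},\qquad w'=w+\frac{(s-t)d_w}{16},\qquad f(s,t)=\Delta_{z',w'}(Dv).
\end{equation*}
The function $f$ is holomorphic on this bidisk.
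The ratios $d_{z'}/d_z$ and $d_{w'}/d_w$ lie in $[\frac12,\frac32]$.
From $d_w\le d_z+|z-w|$ we get $|z'-w'|\le\frac32|z-w|+d_z$, and likewise with $d_w$ in place of $d_z$.
Thus $\kappa(z',w')\le9\kappa(z,w)$ and $k(z',w')\le4k$.

Fix $|t|=1$ and regard $f$ as a function of $s$.
By \eqref{eq:basic}, $\E a\le8\Theta k$ and $\E\log|f(0,t)|\ge0$.
Jensen's formula on $|s|\le4$ then gives $\E\nu\le4\Theta k/\log2$.
Apply Proposition~\ref{prop:nev} on the unit circle, and repeat with $s$ and $t$ exchanged.
Since $\partial_s^2-\partial_t^2=\frac1{64}d_zd_w\partial_{z'}\partial_{w'}$, we obtain
\begin{equation}
 \operatorname*{mean}_{|s|=|t|=1}\E\big|d_zd_w\,\partial_{z'}\partial_{w'}\log\Delta_{z',w'}(Dv)\big|^{1/4}\le c(1+\Theta k).
 \label{eq:par}
\end{equation}

\emph{Step 4: closing the estimate.}
Use \eqref{eq:closed} at $(z',w')$ and note that $|z'-w'|^2/(d_zd_w)\le c\kappa(z,w)$.
By \eqref{eq:par}, and by \eqref{eq:vec} at $(z',w')$, the mean of $\E|f(s,t)|^{1/4}$ over $|s|=|t|=1$ is at most $c\kappa^{1/4}(1+\Theta k)$.
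As $|f|^{1/4}$ is subharmonic in each variable, the same bound holds for $\E|f(0,0)|^{1/4}$.
Therefore
\begin{align*}
 \E\log^+|\Delta_{z,w}(Dv)|&\le4\log\big(1+\E|f(0,0)|^{1/4}\big)\\
 &\le c+\log\kappa+4\log k+4\log(1+\Theta)\\
 &\le\big(c+4\log(1+\Theta)\big)k .
\end{align*}
Taking the supremum gives the required inequality for $\Theta$.
\end{proof}

Passing to $L$ columns as in Proposition~\ref{prop:general} would cost a factor $\log L$.
We avoid it by using minors of half size.

\begin{proposition}
\label{prop:block}
Let $C$ be normal, $W$ fixed and $\tau\not\equiv0$. For every $L$,
\begin{equation*}
 \E\log|\Delta_{z,w}(V)|\le cL(1+\log\kappa).
\end{equation*}
\end{proposition}
\begin{proof}
Take $C$ diagonal and $L\ge2$, and put $h=\log|G|$. Define
\begin{equation*}
 \Phi(t_1,\dots,t_L)=\E\log\big|\tau([e^{t_1h}v_1,\dots,e^{t_Lh}v_L])\big|,\qquad
 \phi(t)=\Phi(t,\dots,t).
\end{equation*}
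The function $\Phi$ is convex and symmetric, and $\E\log|\Delta_{z,w}(V)|=\phi(1)+\phi(-1)-2\phi(0)$.
By \eqref{eq:one} and Proposition~\ref{prop:key}, every second difference of $\Phi$ with step $1$ in a single variable is at most $\varepsilon=c(1+\log\kappa)$.

Let $\phi_j(t)$ be the value of $\Phi$ when $j$ arguments equal $t+\frac12$ and the others equal $t-\frac12$.
Apply Proposition~\ref{prop:alg}(i) at $Y=e^{(t-1/2)h}V$.
The law of $\Psi$ is invariant under unitary conjugation, and
\begin{equation*}
 \E\log|\det\Psi_{\mathcal I}|=\phi_{|\mathcal I|}(t)-\phi(t-\tfrac12).
\end{equation*}
Set $j=\lfloor L/2\rfloor$ and add the inequalities of Proposition~\ref{prop:minor} for $k=j$ and $k=L-j$.
Since $\binom Lj\le2^L$, this gives
\begin{equation}
 \phi(t+\tfrac12)+\phi(t-\tfrac12)\le\phi_j(t)+\phi_{L-j}(t)+4L .
 \label{eq:half}
\end{equation}
Whatever the remaining arguments are, convexity and symmetry give
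\begin{align*}
 \Phi(t+\tfrac12,t-\tfrac12,\dots)&\le\tfrac12\big[\Phi(t+1,t,\dots)+\Phi(t,t-1,\dots)\big]\\
 &=\tfrac12\big[\Phi(t+1,t,\dots)+\Phi(t-1,t,\dots)\big]\le\Phi(t,t,\dots)+\tfrac12\varepsilon .
\end{align*}
Apply this to $j$ disjoint pairs of arguments in each of $\phi_j$ and $\phi_{L-j}$.
If $L$ is odd, one argument remains, equal to $t-\frac12$ in the first and to $t+\frac12$ in the second.
It contributes a second difference with step $\frac12$, which is at most $\varepsilon/2$.
In either case,
\begin{equation*}
 \phi_j(t)+\phi_{L-j}(t)\le2\phi(t)+L\varepsilon/2 .
\end{equation*}
With \eqref{eq:half}, every second difference of $\phi$ with step $\frac12$ is at most $L(\varepsilon/2+4)$.
A second difference with step $1$ is a sum of four of these, which completes the proof.
\end{proof}

\section{Bounds on the number of computed values}
\label{sec:bounds}
The propositions of Section~\ref{sec:prep} now give the main result.

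\begin{theorem}
\label{thm:main}
Let $V$ be Gaussian, and suppose that the polynomial $\chi$ in \eqref{eq:chi} is almost surely nonzero.
For $0<r<1$ and $\gamma$ as in \eqref{eq:gamma},
\begin{equation*}
 \E\,\cN(\Omega_r)\le m+\frac{cL\,(\gamma+\Lambda)}{\log(1/r)},\qquad
 \Lambda=\begin{cases}
 0&\text{in class (a) with normal }C,\\
 \log(LM)&\text{in class (a)},\\
 \log n&\text{in class (b)}.
 \end{cases}
\end{equation*}
The constant $c$ is absolute.
\end{theorem}
\begin{proof}
For all but finitely many $w$, the polynomial $\chi(w)$ is not identically zero in $V$.
For such $w$ outside the spectrum, absorb $C-w$ into $W$.
Propositions~\ref{prop:general} and \ref{prop:block} give
\begin{equation*}
 \E\log|\Delta_{z,w}((C-w)V)|\le cL(1+\log\kappa(z,w)+\Lambda).
\end{equation*}
Inserting this in Proposition~\ref{prop:jensen} proves the theorem.
\end{proof}

The proof uses no relation between $\Omega$ and the quadrature rule.
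It applies to every bounded Jordan domain whose boundary avoids the spectrum of $C$, with $m$ the number of eigenvalues of $C$ inside.
For disks, the bound takes the following form.

\begin{corollary}
\label{cor:disk}
Under the assumptions of Theorem~\ref{thm:main}, the following hold.
\begin{itemize}
\item[(i)] If $\Omega$ is the unit disk and $\|R_z\|\le\rho$ on the circles $|z|=r$ and $|z|=1$, then
\begin{equation*}
 \E\,\cN(\{|z|\le r\})\le m+\frac{cL}{1-r}\big(1+\Lambda+\log(1+(1-r)\rho)\big).
\end{equation*}
\item[(ii)] If $\|R_a\|\le1/d$, then $\E\,\cN(\{|z-a|\le d/4\})\le cL(1+\Lambda)$.
\end{itemize}
\end{corollary}
\begin{proof}
For $|z|=1$ and $|w|=r$, we have $1+|z-w|\rho\le(1+(1-r)\rho)|z-w|/(1-r)$.
Also, $\int\log|z-w|\,\dd\sigma_w(z)=\log(1-r^2)$.
Hence $\gamma\le1+2\log2+2\log(1+(1-r)\rho)$, and (i) follows from $\log(1/r)\ge1-r$.
For (ii), use the domain $|z-a|<d/2$ with $r=1/2$.
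It contains no eigenvalue, and $\kappa\le5$ in \eqref{eq:gamma}.
\end{proof}

Every value counted in (ii) is spurious.
Thus, for normal $C$, the block SS--Hankel method puts on average $O(L)$ values in any disk whose radius is a quarter of the distance from its center to the spectrum.
This holds for any number of moments and iterations.

There are two further cases of class (a).
First, transposing the Hankel pencil exchanges $V$ with the conjugate of $\widetilde V$, and replaces $C$ by $C^{\rm T}$.
So the bounds also hold for an arbitrary $V$ when $\widetilde V$ is Gaussian and independent of it.
Second, let $A$ be Hermitian and $B$ positive definite, and let $B^{1/2}V$ be Gaussian.
The block SS--Hankel method is then in class (a) for the Hermitian matrix $B^{-1/2}AB^{-1/2}$, and $\Lambda=0$.

Table~\ref{tab:map} attaches these bounds to the map of \cite{IDS}.

\begin{table}[h]
\centering
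\caption{Expected excess over $m$, for fixed $r$ and bounded $\gamma$.}
\label{tab:map}
\begin{tabular}{lll}\hline
Projection & Normal $C$ & General $C$\\\hline
Petrov--Galerkin (block SS--Hankel) & $O(L)$, attained & $O(L\log(2LM))$\\
Rayleigh--Ritz (block SS--RR, & $O(L\log n)$, attained & $O(L\log n)$, attained\\
\quad block SS--Arnoldi, block SS--Beyn) & & \\\hline
\end{tabular}
\end{table}

\section{An example that separates the two classes}
\label{sec:example}
Let $\Omega$ be the unit disk, with the trapezoidal rule $z_j=e^{\pi\ii(2j-1)/N}$, $\omega_j=z_j/N$ and $N\ge2M$.
Let $U$ be a direct sum of at least $L$ cyclic shift matrices of order $N$, and take $A=2U$ and $B=I$.
Then $C=2U$ is normal, $m=0$, and $F=(I+C^N)^{-1}=(1+2^N)^{-1}I$.
For $r=1/2$, the number $\gamma$ is bounded by an absolute constant.
The columns of $\widetilde V$ are the first coordinate vectors of $L$ different summands.

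\begin{theorem}
\label{thm:example}
In this example, let $V$ be Gaussian and $\mathcal D=\{|z|\le1/2\}$.
\begin{itemize}
\item[(i)] For the block SS--Hankel method, $L/1000\le\E\,\cN(\mathcal D)\le cL$.
\item[(ii)] If $n\ge(4^{M+1}LM)^2$, then with probability at least $1/2$ the block SS--RR, block SS--Arnoldi and block SS--Beyn methods have $\cN(\mathcal D)=LM$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\zeta=z/2$, so that $\mathcal D$ becomes $|\zeta|\le1/4$.

We start with (ii). Let $K_U=[V,UV,\dots,U^{M-1}V]$.
All three methods use the pencil $K_U^\HH(U-\zeta)K_U$.
Since ${\rm tr}\,U^j=0$ for $0<|j|<N$,
\begin{equation*}
 n^{-1}K_U^\HH(U-\zeta)K_U=T+E_1-\zeta(I+E_0).
\end{equation*}
Here $T$ is a block shift with $T^M=O$, and the entries of $E_0,E_1$ have mean zero and variance $1/n$.
Thus $\E(\|E_0\|+4\|E_1\|)\le5LM/\sqrt n$.
For $|\zeta|\ge1/4$, we have $\|(I-T/\zeta)^{-1}\|<4^M/3$.
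By Markov's inequality, $\|E_0\|+4\|E_1\|<3\cdot4^{-M}$ with probability at least $7/12$.
On this event the pencil has no eigenvalue with $|\zeta|\ge1/4$, including infinity.
This proves (ii).

The upper bound in (i) is Theorem~\ref{thm:main}.
For the lower bound, the matrices $\mu_j=\widetilde V^\HH U^jV$, $0\le j<2M$, are independent and Gaussian.
The Hankel pencil is $[\mu_{i+j+1}-\zeta\mu_{i+j}]_{i,j=0}^{M-1}$.

For a continuous real function $h$ on the unit circle, consider more generally a sequence of $L\times L$ matrices $\beta_j$.
Let its $L^2$ entries be independent centered circular Gaussian sequences with covariance $\int\lambda^{j-l}e^{2h(\lambda)}\,\dd\sigma$, where $\sigma$ is normalized arc length.
Put
\begin{equation*}
 \phi(h)=\E\log\big|\det[\beta_{i+j}]_{i,j=0}^{M-1}\big| .
\end{equation*}
This function is continuous and rotation invariant, and $\phi(h+b)=\phi(h)+LMb$ for constants $b$.
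It is convex, by Proposition~\ref{prop:convex} applied to Riemann sums for the covariance.
Hence convolving $h$ with a probability density does not increase $\phi$.
In particular, we may multiply the Fourier coefficients of $h$ of order $\pm j$, $j\ge1$, by real numbers $b_j$ with $\sum_j|b_j|\le1/2$, without increasing $\phi$.

For $0\le t<1$, let $h_t(e^{\ii\theta})=\log|e^{\ii\theta}-t|=-\sum_{j\ge1}t^j\cos(j\theta)/j$.
Let $\nu(t)$ be the expected number of eigenvalues of the Hankel pencil in $|\zeta|\le t$.
Rotation invariance and Jensen's formula give
\begin{equation}
 u(t):=\phi(h_t)-\phi(0)=\int_0^t\nu(s)\,\frac{\dd s}s .
 \label{eq:u}
\end{equation}

Next we use the classical invariance of Hankel determinants under M\"obius transformations.
For $0<a<1$ and a polynomial $f$ of degree at most $d$, put
\begin{equation*}
 (\pi_df)(\lambda)=f\Big(\frac{\lambda-a}{1-a\lambda}\Big)\Big(\frac{1-a\lambda}{\sqrt{1-a^2}}\Big)^d .
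\end{equation*}
Then $\det\pi_d=1$ and $\pi_{2M-2}(f_1f_2)=(\pi_{M-1}f_1)(\pi_{M-1}f_2)$.
So composing the linear map $\lambda^j\mapsto\beta_j$ with $\pi_{2M-2}$ preserves the Hankel determinant.
With $p=2M-1$ and the Poisson kernel $P_a=(1-a^2)e^{-2h_a}$, a change of variables gives
$\int|\pi_{2M-2}f|^2P_a^p\,\dd\sigma=\int|f|^2\,\dd\sigma$.
Therefore $\phi(\frac p2\log P_a)=\phi(0)$, that is,
\begin{equation*}
 \phi(-ph_a)-\phi(0)=-\tfrac12LMp\log(1-a^2)\ge\tfrac12LMpa^2 .
\end{equation*}
The multipliers $b_j=-p(2p+1)^{-j}$ turn $h_t$ into $-ph_a$ with $a=t/(2p+1)$. Hence
\begin{equation*}
 u(t)\ge\frac{p(p+1)}{4(2p+1)^2}Lt^2\ge\frac{Lt^2}{18}.
\end{equation*}
The multipliers $b_j=2\cdot5^{-j}$ turn $h_t$ into $2h_{t/5}$, so convexity gives $u(t/5)\le u(t)/2$.
By \eqref{eq:u},
\begin{equation*}
 \nu(t)\log5\ge u(t)-u(t/5)\ge Lt^2/36 .
\end{equation*}
At $t=1/4$ this exceeds the bound needed for (i).
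\end{proof}

Take $N=2M$ and $M\ge\log L$, and let $n$ be the smallest multiple of $N$ allowed in (ii).
Then $\log n\le cM$, so the Rayleigh--Ritz-type methods produce at least $cL\log n$ spurious values on average.
The block SS--Hankel method produces $\Theta(L)$ from the same matrix and the same subspace.
Both orders marked as attained in Table~\ref{tab:map} are thus best possible.

\section{Conclusions}
\label{sec:concl}
We have bounded the expected number of values that the contour integral-based eigensolvers compute in a region, for a complex Gaussian input, in exact arithmetic and without truncation.
The type of projection changes the order of this number.
For normal matrices, the worst-case excess over $m$ has order $L$ for the block SS--Hankel method and order $L\log n$ for the Rayleigh--Ritz-type methods.

Our constants are not optimized, and for small $M$ the trivial bound $LM$ may be better.
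The results concern the number of computed values and do not compare the accuracy of the methods.
We do not know whether the term $\log(LM)$ is needed for non-normal matrices.
Real input matrices and the effect of low-rank truncation on the count also remain open.

\end{document}
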